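# Online Learning with Experts of Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the loss matrix is structured but the learner is not told how, and we compare her with the best learner who is told. When the structure is the unit ball of a matrix norm, this knowledge is worth only a constant factor. One efficient algorithm is minimax optimal for all such norms, all numbers of experts and all horizons, and the optimal regret is determined by the norms of triangular matrices. For an arbitrary hidden linear geometry with minimax regret $V_T$, one efficient algorithm has regret $\tilde O(\sqrt{T(1+V_T)})$, and we show that this square root cannot be improved in general.

## 1 Introduction

A learner who chooses among $N$ experts for $T$ rounds can guarantee regret $O(\sqrt{T\log N})$. Hazan, Koren, Livni and Mansour (2016) showed that the dependence on $N$ disappears if the loss matrix has low rank, even when the embedding of the experts is hidden.

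They offered this as the first case of a larger question. On stochastic data, empirical risk minimization (ERM) benefits from whatever structure is present, and the structure appears only in the analysis. Online algorithms are built for one structure at a time. Is there an online algorithm that exploits structure without being told what to look for?

We answer this question for two broad families of structures. The benchmark is a learner who knows the class that contains the loss matrix and plays optimally against it.

The first family consists of unit balls of matrix norms. Here an online analogue of ERM exists: one algorithm matches every benchmark up to an absolute constant. The reason is that any matrix on which a certain harmonic learner does badly can be averaged into a triangular matrix, and triangular matrices are hard for every learner.

The second family contains every model in which experts are hidden vectors and losses come from a symmetric convex set of linear functions. Rank, approximate rank and pairs of dual norms are examples. Here the average of two feasible matrices need not be feasible, and knowledge of the structure has a polynomial value. If the benchmark has average regret $\epsilon\ge 1/T$, our algorithm has average regret $\tilde O(\sqrt\epsilon)$. For $\epsilon\ge T^{-1/8}$, no algorithm can guarantee $o(\sqrt\epsilon)$.

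### 1.1 Related Work

**Specific structures.** Koren and Livni (2017) improved the regret for rank $d$ to $\tilde O(\sqrt{dT})$. Gofer et al. (2013) treated few distinct experts, and Cohen and Mannor (2017) small covering numbers. Foster et al. (2017) studied rank and max-norm in a supervised variant. When the geometry is given explicitly, one can fit a regularizer to it (Srebro et al., 2011; Barman et al., 2018).

**Learning with an ERM oracle.** Assos et al. (2023) run multiplicative weights on a growing pool of consistent hypotheses, and extract a threshold pattern from its failures. Their bounds are in terms of threshold and Littlestone dimensions. Section 4.2 starts from their idea and adds a hierarchy of scales, which is what yields the tight exponent. Guessing the mistakes of a base learner is due to Ben-David et al. (2009). Attias et al. (2026) keep only realizable guesses, as we do.

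**Norm-independent calibration.** Fishelson et al. (2025) gave a calibration algorithm that does not depend on the norm. Fishelson and Mohri (2026) gave one based on harmonic weights and the Hilbert transform, and our Algorithm 1 essentially best-responds to their forecasts. What is new in Section 4.1 is its optimality for every matrix norm, and the reduction that gives the optimal dependence on $N$.

## 2 Problem Setup and Main Results

In round $t=1,\dots,T$ the learner picks a distribution $x_t$ over $N$ experts and then sees $\ell_t\in[-1,1]^N$. We assume $N,T\ge2$. The loss matrix $L$ has columns $\ell_t$, and
$$\mathrm{Regret}_T=\sum_t x_t\cdot\ell_t-\min_i\sum_t\ell_t(i).$$
A randomized learner can be replaced by its mean, so we consider deterministic learners.

A *selection* from a matrix is obtained by deleting, repeating and reordering rows and columns. A *structure* is a nonempty set $\mathcal M$ of finite matrices with entries in $[-1,1]$, closed under selections and under negating a column. Let $V_{N,T}$ be the minimax regret over the $N\times T$ matrices in $\mathcal M$, for a learner who knows $\mathcal M$. Let $V_T=\sup_N V_{N,T}$.

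A structure is *linear* if it is closed under appending a convex combination of columns. It is *normed* if its matrices of each size form the unit ball of a norm $\|\cdot\|$, and it contains the column $(1,-1)^\top$. The last condition fixes the scale. For a normed structure define
$$\rho_n=1/\|\Gamma_n\|,\qquad \Gamma_n(a,b)=\mathrm{sign}(b-a+\tfrac12),\quad a,b\in[n].$$

### 2.1 Main Results

All implied constants are absolute. Both algorithms receive only $N$ and $T$, and use $\mathrm{poly}(N,T)$ operations on real numbers.

**Theorem 1.** *There is an algorithm whose regret on every normed structure is $O(V_{N,T})$. Moreover, with $k=\lfloor\log_2N\rfloor$,*
$$V_{N,T}=\Theta\Big(\min\big\{\rho_TT,\;k+\rho_k\sqrt{kT}\big\}\Big).$$

For unrestricted losses $\rho_n=1$, and this is the classical rate. For the max-norm $\rho_n=\Theta(1/\log 2n)$ (Kwapień and Pełczyński, 1970), so the $O(\sqrt T)$ bound that Hazan et al. asked about is unattainable.

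**Theorem 2.** *There is an algorithm whose regret on every linear structure is $O\big(\sqrt{T(1+V_T)}\,\log^6T\big)$.*

The proof shows that the same algorithm has regret $\tilde O(\sqrt{dT})$ on matrices of rank $d\ge1$. In general, however, the square root is necessary.

**Theorem 3.** *Let $T$ be sufficiently large and let $k$ be an integer with $T^{7/8}\le k\le T$. For every algorithm there is a linear structure with $V_T=O(k)$ containing a matrix on which the algorithm has regret at least $\sqrt{kT}/3$.*

## 3 Preliminaries

### 3.1 Notation and Basic Facts

Let $\Lambda=\lceil\log_2 2T\rceil$, and let $e_i$ be the $i$th basis vector. *Hedge* denotes exponential weights with a decreasing learning rate. If each round's $K$ losses lie in an interval of known length $b$, its regret after any number $n$ of rounds is at most $2b\sqrt{n\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3).

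A normed structure contains every rank-one sign matrix. By averaging, it contains every $uv^\top$ with $\|u\|_\infty,\|v\|_\infty\le1$ and every identity matrix, and it is closed under appending zero columns. Split the off-diagonal entries of $\Gamma_n$ by their sign and by the first binary digit in which $a-1$ and $b-1$ differ. Up to sign, each part is a selection from an identity matrix. Hence
$$1\ge\rho_n\ge 1/(1+2\lceil\log_2n\rceil).\tag{1}$$

### 3.2 Aggregating Advice

Our algorithms first receive advice about a target expert, and then remove the advice by aggregation. The tool combines chaining (Gaillard and Gerchinovitz, 2015) with quadratic surrogate losses (van Erven and Koolen, 2016).

Suppose that at each time $t=0,\dots,T$, each expert $i$ emits symbols $\sigma^1_t(i),\dots,\sigma^{R+1}_t(i)$, computed from $i$ and $\ell_1,\dots,\ell_t$. Given fixed distributions $\pi^r_t$ on symbols, the *cost* of level $r$ is
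$$K_r(i)=\sum_t\ln\big(1/\pi^r_t(\sigma^r_t(i))\big).$$
Suppose also that we have:

- estimates $m^r_t(i)\in[-1,1]$ for $1\le r\le R$, determined by the losses and by $i$'s level-$r$ symbols through time $t$;
- distributions $y_t(i)$, determined by the losses and by all of $i$'s symbols before time $t$.

Set $m^0_t=0$. Fix positive numbers $\kappa_0,\dots,\kappa_R\le1/10$ with $\kappa_{r+1}\ge2\kappa_r$, and let
$$f^r_{t,i}(x)=x\cdot\ell_t+\kappa_r\big(x\cdot\ell_t-m^r_t(i)\big)^2 .$$

**Lemma 4.** *With polynomial overhead, the learner can ensure that for every $i$,*
$$\sum_tx_t\cdot\ell_t\le\sum_tf^R_{t,i}(y_t(i))+\sum_{r=0}^R\frac{K_{r+1}(i)}{\kappa_r}+2\sum_{r<R}\kappa_r\sum_t\big(m^r_t(i)-m^{r+1}_t(i)\big)^2 .$$

The proof is in Appendix A.

### 3.3 Ladders

A *ladder* of length $k$, gap $\gamma>0$ and width $W$ is a matrix in $\mathcal M$ with rows $u_1,\dots,u_{k+1}$. For each $j\le k$ it has a *step* column $s_j$ and a list $Q_j$ of at most $W-1$ *support* columns, such that:

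1. $s_j$ is constant on $u_{j+1},\dots,u_{k+1}$, and each column of $Q_j$ is constant on $u_j,\dots,u_{k+1}$;
2. the sum of $s_j$ and the columns of $Q_j$ is larger by at least $\gamma$ on each of $u_1,\dots,u_j$ than on $u_{k+1}$.

Keeping an initial segment of the steps, together with the last row, gives a shorter ladder.

**Lemma 5.** *If such a ladder exists with $2kW\le T$ and $2^k\le N$, then $V_{N,T}\ge k\gamma/4$.*

We prove this in Section 5. In a linear structure the equalities in condition 1 need only hold approximately. Fix $L\in\mathcal M$ and an expert $i$, and write $\bar g(u)=g(u)-g(i)$. A vector has *mass* at most $W$ if it is a combination of columns of $L$ whose coefficients have $\ell_1$-norm at most $W$.

**Lemma 6.** *Let $\mathcal M$ be linear, $W$ a positive integer, $0<\gamma\le1$ and $\zeta\le\gamma^2/(4k^2)$. Suppose that experts $u_1,\dots,u_k$, vectors $s_j$ of mass at most $1$ and vectors $q_j$ of mass at most $W$ satisfy*
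$$|\bar s_j(u_a)|\le\zeta\ \ (a>j),\qquad|\bar q_j(u_a)|\le\zeta\ \ (a\ge j),$$
$$\bar s_j(u_j)\ge\gamma,\qquad\bar s_j(u_a)+\bar q_j(u_a)\ge\gamma\ \ (a<j).$$
*Then $\mathcal M$ has a ladder of length at least $k/2$, gap $\gamma/2$ and width $W+1$.*

The proof is in Appendix A.

## 4 Upper Bounds

### 4.1 Normed Structures

We begin with a bound that does not involve $N$.

> **Algorithm 1: Harmonic leader with horizon $n$.**
> Let $w_r=1/(r+\frac12)$ for $0\le r<n$, let $w=\sum_rw_r$, and put $\ell_t=0$ for $t\notin[n]$.
> For each integer $s$, let $u_s$ be the first expert minimizing $\sum_rw_r\ell_{s-1-r}$.
> In round $t$ play $x_t=\frac1w\sum_rw_re_{u_{t-r}}$.

**Lemma 7.** *On a normed structure, for every $m\ge1$, Algorithm 1 has regret $O\big(n\rho_m\ln(2nm)/\ln(2n)\big)$.*

*Proof.* Summing the defining inequality of $u_s$ over $s$ gives $\sum_{t,r}w_r\ell_t(u_{t+1+r})\le w\sum_t\ell_t(i)$ for every $i$. Therefore
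$$w\cdot\mathrm{Regret}_n\le\sum_rw_r\sum_t\big(\ell_t(u_{t-r})-\ell_t(u_{t+1+r})\big).\tag{2}$$

Call $f:\mathbb R\to\mathbb R$ *admissible* if every finite matrix $(f(b_j-a_i))_{i,j}$ lies in $\mathcal M$. Admissibility is preserved by affine changes of the argument, by negation and by averaging.

We first average over translations. Let $P=4n$. Let $A(x,y)$ be $P$-periodic in each variable and equal to $\ell_{\lfloor y\rfloor}(u_{\lfloor x\rfloor})$ on $[-n,3n)^2$. Define
$$f(z)=\frac1P\int_0^PA(v,v+z)\,dv,\qquad g(z)=\frac{f(z-\frac12)-f(-z-\frac12)}2 .$$
Since $f(b-a)$ is the average of $A(v+a,v+b)$ over $v$, both functions are admissible. The function $f$ is linear between consecutive integers, and $f(d)=\frac1P\sum_t\ell_t(u_{t-d})$ for integers $|d|\le n$. So the right side of (2) equals $2P\sum_rw_rg(r+\frac12)$.

The function $g$ is odd, $P$-periodic, $2$-Lipschitz and bounded by $1$. In particular its integral over any interval is at most $P$ in absolute value. Using integration by parts for the second bound,
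$$\Big|\int_0^Z\frac{g(z)}zdz\Big|\le2Z,\qquad\Big|\int_Z^\infty\frac{g(z)}zdz\Big|\le\frac PZ.\tag{3}$$
Let $J=\int_0^\infty g(z)\,dz/z$. On $[r-\frac12,r+\frac12]$ with $r\ge1$, the function $g$ is linear, so the trapezoid rule for $g(z)/z$ has error $O(r^{-2})$. Together with (3), this gives $\sum_rw_rg(r+\frac12)=J+O(1)$.

We now average over dilations, as in Calderón's reproducing formula. Put
$$G(x)=\int_{m^{-3}}^{Pm^2}g(\lambda x)\,\frac{d\lambda}\lambda .$$
Then $G/\ln(Pm^5)$ is admissible. By (3), $|G(x)-J\,\mathrm{sign}(x)|\le4/m^2$ whenever $\frac12\le|x|\le m$. Thus the matrix $(G(b-a+\frac12))_{a,b\in[m]}$ differs from $J\,\Gamma_m$ by a matrix of norm at most $4$, and
$$|J|\le\rho_m\big(\ln(Pm^5)+4\big).$$
The lemma follows from (1), (2) and $w\ge\ln 2n$. ∎

Taking $n=m=T$ gives regret $O(\rho_TT)$. For the other bound we run Algorithm 1 on only about $\sqrt k$ columns, and use it to estimate the losses of a target expert.

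*Proof of the upper bound in Theorem 1.* Let $n=\lceil\sqrt k\rceil$. By Lemma 7, Algorithm 1 with horizon $n$ has regret at most $C\rho_kn$ for an absolute $C\ge1$. Let $\delta$ be a power of two in $[C\rho_k,2C\rho_k]$. If $\delta>1$, Hedge already has regret $O(\rho_k\sqrt{kT})$. Assume then that $\delta\le1$, and for now that $\delta$ is known.

Cut the rounds into $B=\min\{T,\lceil n/\delta^2\rceil\}$ blocks of length at most $2T/B$. Each expert $i$ has its own copy of Algorithm 1, which is updated only between blocks. Let $m^1_t(i)$ be the loss on $\ell_t$ of that copy's current distribution. Round $t$ is a *miss* for $i$ if $|m^1_t(i)-\ell_t(i)|>\delta$. A block is *bad* for $i$ if more than a $\delta^2$ fraction of its rounds are misses.

After each block, choose greedily a list of at most $\lceil\delta^{-2}\ln N\rceil$ of its rounds that contains a miss of every expert for which the block is bad. This is possible because some round always covers more than a $\delta^2$ fraction of the experts not yet covered.

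Each such expert emits, as its level-1 symbol, the position in the list of one of its misses $t$ and the sign $\sigma$ of $m_t^1(i)-\ell_t(i)$. It then feeds $\sigma\ell_t$ to its copy. The other experts emit a blank. Give these symbols the uniform distribution, and use a one-letter alphabet at all other times. By (1),
$$K_1(i)=O(B\log 2k)=O(\sqrt k\log^32k)=O(\delta^2k).$$

Each column fed to the copy adds more than $\delta$ to its regret against $i$. So fewer than $n$ blocks are bad for $i$, and there are at most $\delta^2T+2nT/B\le3\delta^2T+2n$ misses. Hence
$$\sum_t(m^1_t(i)-\ell_t(i))^2\le13\delta^2T+8n .$$

Apply Lemma 4 with $R=1$. The level-2 symbol names $i$ at time $0$, so $K_2=\ln N$ and we may take $y_t(i)=e_i$. Choose $\kappa_1=\frac1{10}\min\{1,\sqrt{k/(\delta^2T)}\}$ and $\kappa_0=\delta^2\kappa_1/2$. The regret is
$$O(\kappa_1\delta^2T+n+k/\kappa_1)=O(k+\rho_k\sqrt{kT}).$$

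By (1) there are $O(\log2k)$ candidates for $\delta$. Run them all, freezing any copy that has received $n-1$ columns. Combine these runs and plain Hedge using Hedge. Finally, combine the result with Algorithm 1 at horizon $T$. These two steps cost $O(\sqrt{T\log 2k})$ and $O(\sqrt T)$. By (1), the first cost is $O(\rho_k\sqrt{kT})$, and the second is absorbed by both terms of the minimum. ∎

### 4.2 Linear Structures

We can no longer average whole matrices, so we build ladders directly from the algorithm's failures. Fix a linear structure and define
$$\Phi=1+\sup\{k\gamma:\ \mathcal M\text{ has a ladder of length }k,\text{ gap }\gamma\text{ and width }W\text{ with }2kW\le T\},$$
where an empty supremum is $0$. Lemma 5 gives $\Phi\le1+4V_T$. For rank at most $d$ we have $\Phi\le1+2d$, since $\gamma\le2$ and the step columns are linearly independent. We will prove the regret bound $O(\Lambda^6\sqrt{T\Phi})$.

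First consider a simpler task, in which the learner knows the target expert $i$ but should consult it rarely. The inputs are at most $T$ vectors $g_t$, each a column of $L$ times a scalar in $[-1,1]$. Given an accuracy $\epsilon\in[1/T,1]$, let
$$\beta_h=\epsilon(4\Lambda)^h,\qquad\tau=(4T)^{-6},$$
and let $H$ be the least integer with $\beta_H\ge2$. Then $H\le\Lambda$ and $\beta_H<8\Lambda$.

To *pin* a vector is to store it together with its $i$th entry rounded to a multiple of $\tau$. An expert is *consistent* if its entries in all pinned vectors round to the stored values. The algorithm keeps a list of experts, called the pool. Each member has a level in $\{0,\dots,H\}$.

> **Algorithm 2: Tracker with accuracy $\epsilon$.** Start with a probe.
>
> **Probe.** Add the first consistent expert to the pool at level $0$, and play it until the probe ends.
>
> **Test of level $\lambda$.** For $\lambda\le\mu\le H$, start a fresh Hedge $p^\mu$, with range $2\beta_\mu$, on the members of level at most $\mu$. Play $y_t=\sum_\mu\alpha_\mu p^\mu_t$, where $\alpha_\mu=2\Lambda\beta_\lambda/\beta_\mu$ for $\mu>\lambda$ and $\alpha_\lambda=1-\sum_{\mu>\lambda}\alpha_\mu$.
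>
> **After each round:**
> 1. A member $u$ *offends* if $|\bar g_t(u)|>\beta_{\mathrm{level}(u)}$. If the highest level of an offender is $h$, raise an *alarm of level $h$*: pin $g_t$, move all members of level at most $h$ to level $h+1$, and start a test of level $h+1$.
> 2. Otherwise, suppose a test of level $\lambda$ has run for $n$ rounds, and its regret against $i$ is at least $\epsilon n+8\Lambda^3\beta_\lambda\sqrt n$. Then the test is *completed*: pin the sum of its $n$ inputs and start a probe.

The weights $\alpha_\mu$ are positive, and members of level $H$ never offend. During a test of level $\lambda$, the lowest occupied level is $\lambda$.

**Lemma 8.** *If $\epsilon^2T\ge500\Lambda\Phi$, the number $k_h$ of alarms of level $h$ satisfies $k_h\beta_h\le8\Phi$.*

*Proof.* Consider a completed test of level $\lambda$ and length $n$, and let $G$ be the sum of its inputs. Let $M_\mu$ be the minimum of $\bar G$ over the members of level at most $\mu$. No member offended during the test, and $\sum_\mu\alpha_\mu\beta_\mu\le2\Lambda^2\beta_\lambda$. So the Hedge bound and the completion rule give $\sum_\mu\alpha_\mu M_\mu\ge\epsilon n$.

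Since $M_\mu\le M_\lambda$ for all $\mu\ge\lambda$, it follows that $M_\lambda\ge\epsilon n$ and $M_\mu\ge-M_\lambda/\alpha_\mu$. The test's *certificate* $b=4\beta_\lambda G/M_\lambda$ therefore has mass at most $4\beta_\lambda/\epsilon$, and
$$\bar b\ge4\beta_\lambda\ \text{ on level }\lambda,\qquad\bar b\ge-2\beta_\mu/\Lambda\ \text{ on level }\mu>\lambda.\tag{4}$$
Because $G$ is pinned, every member $u$ added later has $|\bar b(u)|\le4\beta_\lambda\tau/\epsilon$.

Now consider the moment just before the $j$th alarm of level $h$. Let $u_j$ be an offender of level $h$, and let $s_j=\pm g_t$ be signed so that $\bar s_j(u_j)>\beta_h$.

For each occupied level $\lambda>h$, take the latest test of level $\lambda$. No alarm of level at least $\lambda-1$ has occurred since it began. Indeed, an alarm of level $\lambda-1$ would start a later test of level $\lambda$. A higher alarm would empty level $\lambda$, which only an alarm of level $\lambda-1$ can refill.

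So this test was not interrupted. It is not still running, since level $h$ is occupied, and hence it was completed. The members now at levels $\ge\lambda$ are exactly those present during the test, with unchanged levels. All other members were added after it.

Let $q_j$ be the sum of the certificates of these tests. Its mass is at most $W=\lceil37\Lambda/\epsilon\rceil$. We check the hypotheses of Lemma 6 with $\gamma=\beta_h/2$ and $\zeta=W\tau$. Note that $\zeta\le1/(16T^4)\le\gamma^2/(4k_h^2)$.

- For $a>j$, the member $u_a$ was added after the $j$th alarm, which emptied all levels up to $h$. So $|\bar s_j(u_a)|\le\tau$.
- For $a\ge j$, it was added after all the tests used in $q_j$. So $|\bar q_j(u_a)|\le\zeta$.
- For $a<j$, it has some level $\mu>h$ and does not offend. So $\bar s_j(u_a)\ge-\beta_\mu$. By (4), the certificate of level $\mu$ contributes at least $4\beta_\mu$, and the lower ones at least $-2\beta_\mu$ in total. The higher ones contribute at least $-\zeta$. The sum is at least $\beta_\mu-\zeta\ge\gamma$.

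We obtain a ladder of length at least $k_h/2$, gap $\beta_h/4$ and width $W'\le40\Lambda/\epsilon$. By assumption, $\lfloor T/(2W')\rfloor\ge4\Phi/\epsilon$. If the ladder had at least $\lfloor T/(2W')\rfloor$ steps, truncating it there would give length times gap at least $\Phi$, contrary to the definition of $\Phi$. So the whole ladder counts in that definition, and $(k_h/2)(\beta_h/4)\le\Phi$. ∎

**Lemma 9.** *If $\epsilon^2T\ge500\Lambda\Phi$, Algorithm 2 pins $O(\Phi/\epsilon)$ vectors, and its regret against $i$ on $n$ inputs is at most $2\epsilon n+O(\Lambda^9\Phi/\epsilon)$.*

*Proof.* By Lemma 8 there are at most $16\Phi/\epsilon$ alarms. Each is followed by one test and at most one probe, which bounds the number of pins.

Every round of a probe except the last costs at most $\epsilon$. A test of level $\lambda$ lasting $n'$ rounds was not completed before its last round. It therefore costs at most
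$$\epsilon n'+8\Lambda^3\beta_\lambda\sqrt{n'}+2\le2\epsilon n'+16\Lambda^6\beta_\lambda^2/\epsilon+2.$$
Finally, $k_h\beta_{h+1}^2\le256\Lambda^2\Phi$ for each of the at most $\Lambda$ alarm levels. ∎

The tracker depends on $i$ only through one *message* per pin. The message gives the level of the alarm or announces a completion, and it contains the rounded value. It takes $T^{O(1)}$ values.

*Proof of Theorem 2.* Let $\epsilon_0=\Lambda^5\sqrt{\Phi/T}$. If $\epsilon_0>1/16$ the bound is trivial. Otherwise choose $R\ge2$ such that $\epsilon=4^{-R}\in[\epsilon_0,4\epsilon_0)$. Lemma 9 applies at every accuracy in $[\epsilon,1]$. We use Lemma 4 with $\kappa_r=4^{r-R}/10$.

*Estimates.* For each $i$ and $1\le r\le R$, run a tracker with accuracy $2^{-r}/4\ge\epsilon$. Let $y$ be its current distribution. If $|y\cdot\ell_t-\ell_t(i)|\le2^{-r}$, set $m^r_t(i)=y\cdot\ell_t$ and emit a blank.

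Otherwise feed the tracker $\ell_t$ times the sign of $y\cdot\ell_t-\ell_t(i)$, and let $m^r_t(i)$ be $\ell_t(i)$ rounded to a multiple of $\tau$. Emit the sign, this value and the tracker's message, if any. If this happens $n$ times, Lemma 9 gives
$$2^{-r}n\le2^{-r}n/2+O(2^r\Lambda^9\Phi),$$
so $n=O(4^r\Lambda^9\Phi)$. In every round $|m^r_t(i)-\ell_t(i)|\le2^{-r}$, and this also holds for $r=0$.

*Plays.* Let $y_t(i)$ be the distribution of one more tracker, with accuracy $\epsilon$. Feed it $\frac12\nabla f^R_{t,i}(y_t(i))$, which is $\ell_t$ times a scalar in $[0,1]$. Its messages are the non-blank symbols of level $R+1$. By convexity and Lemma 9,
$$\sum_tf^R_{t,i}(y_t(i))\le\sum_tf^R_{t,i}(e_i)+O(\epsilon T+\Lambda^9\Phi/\epsilon)\le\sum_t\ell_t(i)+O(\epsilon T+\Lambda^9\Phi/\epsilon).$$

*Costs.* Give the blank probability $1-1/T$, and spread the rest uniformly. All blanks together cost $O(1)$, and each other symbol costs $O(\Lambda)$. Thus $K_{r+1}(i)/\kappa_r=O(\Lambda^{10}\Phi/\epsilon)$ for all $r\le R$. Also $\kappa_r(m^r_t-m^{r+1}_t)^2=O(\epsilon)$. Since $R\le\Lambda$, Lemma 4 bounds the regret by
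$$O(\Lambda\epsilon T+\Lambda^{11}\Phi/\epsilon)=O(\Lambda^6\sqrt{T\Phi}).$$
Running Hedge over all $2\le R\le\log_4T$ removes the need to know $\Phi$. ∎

## 5 Lower Bounds

We use two adversaries. The first is a slowed-down version of the halving adversary of Cohen and Mannor (2017).

*Proof of Lemma 5.* Index $2^k$ experts by $\{\pm1\}^k$, and let any further experts be duplicates. Draw $\theta\in\{\pm1\}^k$ uniformly. Expert $\theta$ gets row $u_{k+1}$. Any other expert gets row $u_a$, where $a$ is the first position in which it differs from $\theta$.

The game proceeds in stages $j=1,\dots,k$. Each round of stage $j$ shows a uniformly random item of the list consisting of $s_j$ and $Q_j$, whose length is $W_j\le W$. The stage ends when $s_j$ is drawn. After stage $k$, repeat a fixed column with random signs.

During stage $j$ the learner's view is independent of $\theta_j$. Given the past draws and $\theta_1,\dots,\theta_{j-1}$, each expert has a row $u_a$ with $a\le j$ with probability at least $1/2$. Otherwise it agrees with expert $\theta$ on the whole list. So the expected regret of the round against $\theta$ is at least $\gamma/(2W_j)$. This is $\gamma/2$ times the probability that the stage ends in that round.

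The expected total regret is therefore at least $\gamma/2$ times the expected number of finished stages. By Markov's inequality, all $k$ stages finish by time $T$ with probability at least $1/2$. ∎

The second adversary follows the branching construction of Gofer et al. (2013).

**Lemma 10.** *Let $k\le T$, and let $F$ be a random matrix in $[-1,1]^{(k+1)\times k}$ with $F_{s,c}=1$ for $s>c$ and $F_{c,c}=-1$. Suppose that negating the part of any column above the diagonal preserves the law of $F$. Then there is a random $2^k\times T$ matrix, obtained from a copy of $F$ by selection and column negation, on which every learner has expected regret at least $\sqrt{kT}/2$.*

*Proof.* Draw a copy $F'$ of $F$ and independent uniform signs $\omega_t$. Split time into $k$ stages of length at least $T/(2k)$. Let $\theta_c$ be minus the sign of the sum of the $\omega_t$ in stage $c$, with ties broken to $1$. Index the experts by $\{\pm1\}^k$.

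In round $t$ of stage $c$, an expert $i$ that first differs from $\theta$ at a position $s<c$ has loss $\omega_tF'_{s,c}$. Every other expert has loss $\omega_ti_c$. The learner's expected loss is zero. By Khintchine's inequality, expert $\theta$ has expected loss at most $-k\sqrt{T/(4k)}$.

Multiplying each column by $\omega_t\theta_c$ gives a selection from the matrix of the stated form whose entries above the diagonal are $\theta_cF'_{s,c}$. This matrix has the law of $F$. ∎

### 5.1 Normed Structures

*Proof of the lower bound in Theorem 1.* Let $j=\min\{k,\lfloor\rho_TT/6\rfloor\}$. Since $j+1\le T$, the matrix $\frac12[\,I_{j+1},\ \rho_T\Gamma_{j+1}\,]$ lies in $\mathcal M$. Take $e_a/2$ as the $a$th step. For $a\ge2$, support it with $\lceil1/\rho_T\rceil$ copies of column $a-1$ of $\frac12\rho_T\Gamma_{j+1}$.

This is a ladder of length $j$, gap $1/2$ and width at most $3/\rho_T$, so $V_{N,T}\ge j/8$. Lemma 10 with one stage gives $V_{N,T}\ge1/2$. Hence $V_{N,T}=\Omega(\min\{k,\rho_TT\})$, which suffices when $T<k$.

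If $T\ge k$, apply Lemma 10 with zeros above the diagonal. Then $F$ is a selection from $\frac12(\mathbf 1\mathbf 1^\top-\Gamma_{k+1})-I$, so $\|F\|\le2\|\Gamma_{k+1}\|$. Also $\|\Gamma_{k+1}\|\le\|\Gamma_k\|+2$, by repeating the last row and column and correcting one entry. Thus $\rho_kF/6\in\mathcal M$, and $V_{N,T}\ge\rho_k\sqrt{kT}/12$. The two bounds together give the theorem. ∎

### 5.2 Linear Structures

We now put random signs above the diagonal of $F$. To a learner who does not know $F$ they are noise. A learner who knows $F$ can use them to decode the loss vectors.

Let $T$ and $k$ be as in Theorem 3, and set
$$\eta=k/T,\qquad w=\lceil\Lambda^2/\eta\rceil,\qquad\zeta=\eta/(14w),\qquad r=\lceil12\zeta^{-2}\ln T\rceil .$$
Cut $[k+1]$ into consecutive *groups* of size $w$, the last possibly smaller. For $s<c$ in the same group, let $F_{s,c}=0$. For $s<c$ in different groups, let $F_{s,c}$ be a uniform sign, drawn independently for each pair consisting of the group of $s$ and the column $c$. The other entries are as in Lemma 10.

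Let $\mathcal M_F$ be the linear structure of all matrices $L_{i,t}=(Fz_t)_{s(i)}$ with $\|z_t\|_1\le1$. We call $s(i)$ the *type* of expert $i$.

Write $F_{s,0}=1$. Let $S$ be a set of $r$ rows from distinct groups, and let $c$ be a column in a later group than all of them. Call $c$ *regular for $S$* if
$$\Big|\frac1r\sum_{s\in S}F_{s,c}F_{s,c'}\Big|\le\zeta\quad\text{for all }c'\in\{0,\dots,k\}\setminus\{c\},$$
and *irregular* otherwise. For regular $c$ and $\|z\|_1\le1$,
$$\Big|z(c)-\frac1r\sum_{s\in S}F_{s,c}(Fz)_s\Big|\le\zeta.\tag{5}$$
Call $F$ *good* if every such $S$ has fewer than $3r$ irregular columns.

**Lemma 11.** *$F$ is good with probability at least $1-1/T$.*

*Proof.* Suppose $S$ has $3r$ irregular columns, and choose a violating partner $c'$ for each. A graph in which every vertex has out-degree at most one is 3-colorable. So we can keep $r$ of these columns such that none is the partner of another.

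Given all the other columns, their entries on $S$ are independent signs. By Hoeffding's inequality, each violation has probability at most $2T^{-6}$. A union bound over $S$, the columns and their partners gives $(2(T+1)^3T^{-6})^r\le1/T$. ∎

We bound the regret of a learner who knows $F$ through a variant of the Littlestone dimension. Fix $N$. A *label* is a loss rounded toward zero to a multiple of $\zeta$. A *history* is a list of pairs consisting of a column and a label. It is *feasible* if its columns form a matrix in $\mathcal M_F$ and some expert has all its labels.

Consider complete binary trees in which each internal node carries a column, and its two outgoing edges carry labels more than $\eta$ apart. The *depth* of a feasible history is the largest depth of such a tree all of whose paths extend the history feasibly. Infeasible histories have depth $-1$.

**Lemma 12.** *If $F$ is good, the empty history has depth $O(\eta k/\Lambda)$.*

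*Proof.* Take such a tree of depth $n$. We give short descriptions of its $2^n$ paths.

Fix a path with columns $\ell_b$ and labels $y_b$, and a representation $\ell_b(i)=(Fz_b)_{s(i)}$. Let $v_b$ be the first expert that has the labels $y_1,\dots,y_{b-1}$ and then the other label at step $b$. Put $s_b=s(v_b)$. These types are distinct, so $n\le k+1$. Also
$$|(Fz_b)_{s_a}-y_b|\le\zeta\qquad(a>b).\tag{6}$$

If the types $s_b$ occupy fewer than $2r$ groups, then $n\le2rw$, which is within the bound (7) below. Otherwise choose one $s_b$ from each of the first $2r$ occupied groups. Let $S$ consist of the $r$ with the earliest steps, let $b^*$ be the last of those steps, and let $S'$ consist of the others. Call a later group *clean* if all its columns are regular for both $S$ and $S'$. Fewer than $6r$ later groups are not clean.

The description lists the steps and types in $S$. For each occupied clean group it also lists the first and last steps $b_1,b_2$ whose types lie in the group, together with these types.

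A decoder walks down the tree. At step $b$ it knows $\ell_b$ and $v_1,\dots,v_{b-1}$. It can estimate $z_b(c)$ within $3\zeta$ for every $c$ in a clean group:

- If $b>b^*$, it sees $Fz_b$ on $S$ and uses (5).
- If $b\le b^*$, it uses the estimate $0$. Indeed, by (6) and regularity with $c'=0$, the average in (5) for $S'$ is at most $2\zeta$ in absolute value.

Two rows of one group differ only in the columns of that group. So if $b_1<b<b_2$ for a clean group, the decoder obtains $(Fz_b)_{s_{b_2}}$ from $\ell_b(v_{b_1})$ within $6w\zeta$. By (6) it knows $y_b$ within $7w\zeta=\eta/2$, which determines the next edge.

At most $8rw+2(k/w+2)$ steps are not decoded in this way, and we add one bit for each. Distinct paths have distinct descriptions, so
$$n=O\big(rw+(r+k/w)\Lambda\big)=O\big(\Lambda^7\eta^{-5}+\eta k/\Lambda\big).\tag{7}$$
Since $\eta^7T\ge T^{1/8}\ge\Lambda^8$ for large $T$, the second term dominates. ∎

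*Proof of Theorem 3.* Regret never exceeds $2T$. By Lemmas 10 and 11, for every algorithm there are a good $F$ and a matrix in $\mathcal M_F$ on which its regret is at least $\sqrt{kT}/2-2\ge\sqrt{kT}/3$. It remains to show that $V_{N,T}=O(k)$ for good $F$ and every $N$.

Let $n$ be the depth in Lemma 12, and fix an expert $i$. We follow the standard optimal algorithm of Littlestone (1988). Keep a history. On seeing $\ell_t$, guess the label that maximizes the depth of the extended history. If the label of $i$ is more than $\eta$ from the guess, make a *correction* by appending the true pair. Each correction reduces the depth, so there are at most $n$ corrections.

There are $T^{O(n)}$ possible lists of corrections, each specified by rounds and labels. The right list produces, after each round, an estimate $m_t$ within $2\eta$ of $\ell_t(i)$.

Given a list, play the first expert that has been within $2\eta$ of all earlier estimates, or expert $1$ if there is none. With the right list, a round costs at most $4\eta$ against $i$, unless it rules out the type of the expert played. That happens at most $k$ times. Hedge over the lists therefore has regret at most
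$$4\eta T+2k+O(\sqrt{Tn\Lambda})=O(k).\qquad∎$$

## 6 Discussion and Open Problems

For normed structures, being told the structure improves the regret by at most a constant factor. For linear structures it can square the average regret, and up to logarithmic factors it can do no more. We have not optimized those factors.

Our matching lower bound covers only benchmarks of order $T^{7/8}$ and above.

**Open Problem 1.** What is the best regret that one algorithm can guarantee on all linear structures with $V_T=O(\sqrt T)$? Theorem 2 gives $\tilde O(T^{3/4})$.

Both algorithms rely on negating columns, which turns a regret bound into a two-sided estimate of an expert's losses.

**Open Problem 2.** Does Theorem 2 hold for classes that are not closed under negating columns?

## A Technical Proofs

### A.1 Proof of Lemma 4

At round $t$, two experts are in the same *$r$-class* if their symbols of levels at most $r$ agreed at all earlier times. Put $x^{R+1}_t(i)=y_t(i)$. For $r=R,\dots,0$, choose one representative $j$ of each $(r+1)$-class inside the $r$-class of $i$. Let $x^r_t(i)$ be the average of the $x^{r+1}_t(j)$ with weights proportional to
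$$\prod_{s=0}^{t-1}\pi^{r+1}_s\big(\sigma^{r+1}_s(j)\big)\cdot\exp\Big(-\kappa_r\sum_{s=1}^{t-1}f^r_{s,j}\big(x^{r+1}_s(j)\big)\Big).$$
By induction, nothing depends on the choice of representatives. There is only one $0$-class, and we play $x_t=x^0_t$.

As a function of $x\cdot\ell_t$, the surrogate $f^r_{t,i}$ has derivative in $[0.6,1.4]$ and second derivative $2\kappa_r$. So $\exp(-\kappa_rf^r_{t,i})$ is concave.

Fix $i$ and $r$, and let $Z_t$ be the sum of the displayed weights. Then $Z_1\le1$. All experts in the $r$-class of $i$ at round $t+1$ share the function $f^r_{t,i}$. Each $(r+1)$-class among them is determined by its class at round $t$ and its new level-$(r+1)$ symbol. Since $\pi_t^{r+1}$ sums to one, concavity gives
$$Z_{t+1}\le Z_t\exp\big(-\kappa_rf^r_{t,i}(x^r_t(i))\big).$$
Comparing $Z_{T+1}$ with the weight of $i$'s own class yields
$$\sum_tf^r_{t,i}(x^r_t(i))\le\sum_tf^r_{t,i}(x^{r+1}_t(i))+K_{r+1}(i)/\kappa_r .$$
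For $r<R$ we have $f^r_{t,i}\le f^{r+1}_{t,i}+2\kappa_r(m^r_t(i)-m^{r+1}_t(i))^2$, because $\kappa_{r+1}\ge2\kappa_r$. Chain these inequalities, starting from $x_t\cdot\ell_t\le f^0_{t,i}(x_t)$. ∎

### A.2 Proof of Lemma 6

Let $A_{a,j}=\bar s_j(u_a)$, and let $A^0$ be $A$ with its entries below the diagonal set to zero. Then $\det A^0\ge\gamma^k$, and each row has Euclidean norm at most $2\sqrt k$.

Repeatedly delete a row of $A^0$ whose distance from the span of the other remaining rows is less than $\gamma^2/(2\sqrt k)$. If $p$ rows are deleted, then $\gamma^k\le\gamma^{2p}(2\sqrt k)^{k-2p}$, so $p\le k/2$.

Let $S$ be the set of remaining rows. The matrix $A^0_S$ has a right inverse $Z$ whose columns have Euclidean norm at most $2\sqrt k/\gamma^2$. Hence $\|Zv\|_1\le(2k^2/\gamma^2)\|v\|_\infty$. It follows that $A_SZ$ is within $1/2$ of the identity as an operator on $\ell_\infty$, so its inverse has norm at most $2$. Thus every $v\in\mathbb R^S$ with $\|v\|_\infty\le\zeta$ equals $A_Sz$ for some $z$ with $\|z\|_1\le1$.

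For $j\in S$, we can therefore add a vector of mass at most $1$ to $s_j$ so that $\bar s_j(u_a)$ becomes zero for $a\in S$ with $a>j$, and is unchanged for the other $a\in S$. Correct $q_j$ in the same way for $a\ge j$. Call the results $s'_j$ and $q'_j$.

Take $s'_j/2$ as a step column and $W$ copies of $q'_j/(2W)$ as its support. These vectors have mass at most $1$, so they form a matrix in $\mathcal M$. On the rows $(u_a)_{a\in S}$ followed by $i$, they form the required ladder. ∎
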